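# RANDOM-WALK DC ALGORITHM: POLYNOMIAL SMOOTHED COMPLEXITY FOR POLYHEDRAL DC PROGRAMS WITH SEPARATED SLOPES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the difference-of-convex program $\min_x g(x)+\varphi(x)-h(Kx+u)$, where $h$ is a maximum of finitely many affine functions whose slopes are at least $r$ apart. The offset $u\in\mathbb R^m$ has independent random coordinates whose densities have total variation at most $\nu$. The convex functions $g,\varphi$ and the linear operator $K$ are arbitrary, provided the convex subproblems are solvable. We propose a random-walk DC algorithm (RW-DCA), which descends the primal-dual objective while the offset follows a Brownian path ending at $u$. With probability $1-\eta$ it finds an exact local minimizer after $\tilde O((\nu m\Delta/r)^2/\eta)$ convex subproblems. Here $\Delta$ bounds the initial optimality gap and a normalizing term. With restarts, the expected number of subproblems is polynomial in $\nu m\Delta/r$ and in the logarithm of the number of pieces of $h$. In the same model the classical DC algorithm can need $2^{\sqrt m-2}$ steps. We apply the method to capped-$\ell_1$ image restoration with perturbed caps. In the real-number model, for bounded weights with the same kind of noise, it also finds local maximum cuts in arbitrary graphs in expected polynomial time.

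**Key words:** *difference-of-convex programming, Toland duality, smoothed complexity, local minimizer, local search*

**Mathematics Subject Classification:** *90C26, 90C60, 68Q87*

## 1 Introduction

This paper concerns the cost of computing a local minimizer of a difference-of-convex (DC) program whose concave part is polyhedral. Such programs arise from capped-$\ell_1$ and top-$k$ penalties, from truncated losses, and from bilinear programming.

The standard method is the DC algorithm (DCA) of Tao and An [23], which solves one convex subproblem per iteration. It terminates finitely on polyhedral programs, but the resulting bound is the number of affine pieces, which is usually exponential. Banert and Boţ [4] used a primal-dual form of Toland's duality [24] to construct the double-proximal gradient algorithm (DPGA). Wang, Cai, Song and Gao [25] added inertial steps to it. They proved convergence to a critical point under the Kurdyka-Łojasiewicz property and applied the method to capped-$\ell_1$ image restoration.

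These results leave two questions open. A critical point need not be a local minimizer, and asymptotic convergence does not say how long the computation takes. The methods of [18, 12] reach stronger stationary points in the limit. The worst-case estimates of [1, 15] are polynomial in $1/\varepsilon$ and concern approximate criticality.

We ask for exact local minimizers in the smoothed model of Spielman and Teng [22], in which an arbitrary instance is slightly perturbed at random. Approximate local optima of combinatorial problems are easy to find [17], whereas exact ones can be PLS-complete [21, 11]. Polynomial smoothed bounds are known for particular structures, including $k$-means [3], max-cut on complete graphs [2], and the problems in [14]. For the flip method for max-cut on arbitrary graphs, the best bounds we know are quasi-polynomial [10, 7]. For general congestion games, a polynomial smoothed bound is known for approximate equilibria [13]. Beier and Vöcking [5] pass from approximate to exact *global* optimization by showing that the best solution wins by a noticeable margin. Their argument does not apply to local optima, of which there may be exponentially many with tiny margins.

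We make three contributions. First, we propose the random-walk DC algorithm (RW-DCA) and prove a polynomial smoothed bound on the number of subproblems it needs to find an exact local minimizer (Corollary 4.7). We assume that the slopes of the polyhedral function are separated and that the offset has independent coordinates with densities of bounded variation. No structure is required of the convex part beyond solvability of the subproblems. Second, we show that DCA itself is superpolynomial in this model (Theorem 4.9). Third, we prove the upper bound for a general class of local search problems (Theorems 4.5 and 4.6). For noise of the above kind, this gives expected polynomial time in the real-number model for local max-cut on every graph, and for exact pure equilibria of explicitly given congestion games. To our knowledge these bounds are new.

The idea is as follows. We let the offset perform a Brownian motion and take a DCA step only when it gains at least $\delta$. The primal-dual objective is affine in the offset, so the motion changes it only by a martingale. Hence there are $O(1/\delta)$ steps. Between two steps, the Brownian motion spends a time of order only $\delta^2$, up to logarithms, near a tie between pieces. Near-ties therefore occupy a total time of order $\delta$, and at a random time the current point is an exact local minimizer. A change of variables lets the path end at the given offset.

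Perturbing the data and then removing the noise is the noising heuristic of Charon and Hudry [6]. Devroye, Lugosi and Neu [8] used the fact that a global optimizer rarely changes under a random-walk perturbation. Brownian linear tilts also underlie Eldan's stochastic localization [9]. Our adaptive time steps follow the walk on spheres [16].

Section 2 collects probabilistic tools, and Section 3 states the problem. Section 4 contains the algorithm, its analysis and the lower bounds. Section 5 gives the applications.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. Throughout, $(B_t)_{t\ge0}$ is a standard Brownian motion in $\mathbb R^m$ with filtration $(\mathcal F_t)$. Constants in $O(\cdot)$ are absolute.

**Definition 2.1.** Let $\ell>0$. A random vector in $\mathbb R^m$ with density $p$ is *$\ell$-regular* if there is a measurable function $q$ with $\int q\le3$ such that
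$$p(w+z)\le q(w)\qquad\text{for all } w\in\mathbb R^m,\ \|z\|_\infty\le\ell .$$

**Lemma 2.2.** *If $u$ has independent coordinates whose densities have total variation at most $\nu$ on $\mathbb R$, then $u$ is $\ell$-regular with $\ell=1/(2\nu m)$.*

*Proof.* Let $p_j$ be the density of $u_j$, and let $V_j(t)$ be its variation on $(-\infty,t]$. Put
$$q_j(t)=p_j(t)+V_j(t+\ell)-V_j(t-\ell).$$
Then $p_j(t+z)\le q_j(t)$ for $|z|\le\ell$, and $\int q_j\le1+2\ell\nu=1+1/m$. Take $q(w)=\prod_jq_j(w_j)$. □

A unimodal density bounded by $\phi$ has total variation at most $2\phi$. In particular, $\nu=1/\sigma$ is valid for a Gaussian with standard deviation $\sigma$ and for the uniform law on an interval of length $2\sigma$, whatever their means.

**Lemma 2.3** (Exponential martingale inequality [19, Chapter IV])**.** *If $(H_t)$ is predictable and $\|H_t\|\le R$, then for $T,x>0$,*
$$\mathbb P\Big(\sup_{t\le T}\int_0^t\langle H_v,dB_v\rangle\ge x\Big)\le\exp\Big(-\frac{x^2}{2R^2T}\Big).$$
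*In particular, $\mathbb P(\sup_{t\le T}\|B_t\|_\infty\ge x)\le2m\,e^{-x^2/(2T)}$.*

**Lemma 2.4.** *If $\zeta$ is standard normal and $\vartheta^2\le1/12$, then $\mathbb E\sqrt{(1+\vartheta\zeta)_+}\le1-\vartheta^2/16$.*

*Proof.* For every real $t$,
$$\sqrt{(1+t)_+}\le1+\frac t2-\frac{t^2}8+\frac{t^3}{16}+\frac{t^4}4 .$$
For $t\ge-1$ this follows from Taylor's formula, since the fourth derivative of $\sqrt{1+t}$ is negative. For $t=-x<-1$ the right side is at least $1-x/2+x^4/16>0$. Taking $t=\vartheta\zeta$ bounds the expectation by $1-\vartheta^2/8+3\vartheta^4/4\le 1-\vartheta^2/16$. □

## 3 Problem Statement

Let $\mathbb H$ be a finite-dimensional Hilbert space. Let $g:\mathbb H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, let $\varphi:\mathbb H\to\mathbb R$ be convex, and let $K:\mathbb H\to\mathbb R^m$ be linear. We consider
$$\min_{x\in\mathbb H}\ P_u(x):=g(x)+\varphi(x)-h(Kx+u),\qquad h(z)=\max_{y\in Y}\{\langle y,z\rangle-b(y)\}. \tag{3.1}$$
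The set $Y\subset\mathbb R^m$ is finite, has at least two points, and satisfies
$$0<r\le\|y-y'\|\le R\qquad\text{for distinct } y,y'\in Y.$$
We assume that for every $y\in Y$ the convex subproblem
$$\min_{x\in\mathbb H}\ g(x)+\varphi(x)-\langle y,Kx\rangle \tag{3.2}$$
has a solution, and we fix one, denoted by $x(y)$.

**Remark 3.1.** The separation is imposed on $h$ and not on $h\circ K$. Every sum of maxima $\sum_i\max_j(\langle k_{ij},x\rangle+u_{ij})$, with arbitrary vectors $k_{ij}$, has the form $h(Kx+u)$ with $Y\subseteq\{0,1\}^m$. One can then take $r=1$ and $R=\sqrt m$.

As in [4, 25], we introduce the primal-dual and dual objectives, here with $y$ restricted to $Y$:
$$\Phi_u(x,y)=g(x)+\varphi(x)+b(y)-\langle y,Kx+u\rangle,\qquad D_u(y)=\Phi_u(x(y),y).$$
The *margin* of $y$ is
$$M_y(u)=\min_{y'\in Y\setminus\{y\}}\Phi_u(x(y),y')-\Phi_u(x(y),y). \tag{3.3}$$

**Proposition 3.2.** (i) *$\min_{\mathbb H}P_u=\min_YD_u$.*

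(ii) *If $M_y(u)>0$, then $P_u(x)\ge P_u(x(y))$ whenever $R\|K\|\,\|x-x(y)\|\le M_y(u)$. In particular, $x(y)$ is a local minimizer of (3.1).*

*Proof.* (i) We have $P_u(x)=\min_y\Phi_u(x,y)$ and $D_u(y)=\min_x\Phi_u(x,y)$.

(ii) For such $x\in\operatorname{dom}g$ and every $y'\ne y$,
$$\Phi_u(x,y')-\Phi_u(x,y)\ge M_y(u)-R\|K\|\,\|x-x(y)\|\ge0 .$$
Hence $P_u(x)=\Phi_u(x,y)\ge\Phi_u(x(y),y)=P_u(x(y))$. □

Our analysis uses only the following features of the primal-dual problem.

**Definition 3.3.** A *descent structure* consists of a finite set $S$ of states, an initial state $s_0$, and maps $a:S\to\mathbb R^m$ and $c:S\to\mathbb R$. Each state $s$ has a nonempty set of neighbors $N(s)\subseteq S$, with real upper estimates $c(s'|s)\ge c(s')$ for $s'\in N(s)$. We require
$$\|a(s')-a(s)\|\le R\quad(s,s'\in S),\qquad\|a(s')-a(s)\|\ge r>0\quad(s'\in N(s)).$$
For $w\in\mathbb R^m$, the cost, the initial gap and the margin are
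$$F_w(s)=c(s)-\langle w,a(s)\rangle,\qquad\operatorname{gap}(w)=F_w(s_0)-\min_SF_w,$$
$$M_s(w)=\min_{s'\in N(s)}\{c(s'|s)-c(s)-\langle w,a(s')-a(s)\rangle\}. \tag{3.4}$$
A *margin evaluation* returns $M_s(w)$ and a minimizer $s^+$ in (3.4), with ties broken by a fixed order on $S$.

It follows from the definition that $M_s$ and $\operatorname{gap}$ are $R$-Lipschitz, and that
$$F_w(s^+)\le F_w(s)+M_s(w). \tag{3.5}$$

**Remark 3.4.** Problem (3.1), with an initial point $y_0\in Y$, gives the descent structure
$$S=Y,\quad a(y)=y,\quad N(y)=Y\setminus\{y\},\quad c(y)=D_0(y),\quad c(y'|y)=\Phi_0(x(y),y').$$
Here $F_u=D_u$, the margins (3.3) and (3.4) agree, and $\operatorname{gap}(u)=D_u(y_0)-\min P_u$. When the margin is negative, the passage from $y$ to $y^+$ is a step of DCA.

Since (3.2) does not involve $u$, a new subproblem is needed only when the state changes. Once $Kx(y)$ is known, a margin evaluation asks for the largest piece of $h$ other than the piece $y$. For the sums of maxima in Remark 3.1 this takes $O(m)$ operations.

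## 4 RW-DCA and its Complexity Analysis

In Sections 4.1 and 4.2 the descent structure is deterministic, $u$ is $\ell$-regular, and $\Delta$ is a fixed number with
$$\Delta\ge R\sqrt m\,\ell. \tag{4.1}$$
We think of $\Delta$ as a bound on $\operatorname{gap}(u)$. For $\eta\in(0,1)$, set
$$\kappa=\frac{\Delta}{r\ell},\qquad L=44+6\ln\frac\kappa\eta,\qquad T=\frac{\ell^2}{2L},\qquad\Lambda=R\sqrt{8mL},$$
$$I=\Big\lceil\frac{2\cdot10^5\kappa^2L^2}{\eta}\Big\rceil,\qquad\delta=\frac{4\Delta}I,\qquad J=\Big\lceil\frac{16\Lambda^2L}{r^2}\Big\rceil .$$
Below, each $\xi$ is a new independent standard Gaussian vector in $\mathbb R^m$.

> **Algorithm 1: Random-walk DC algorithm.**
>
> **Step 1.** Draw $\tau$ uniformly from $(0,T)$. Set $s=s_0$, $\theta=\tau$ and $w=u+\sqrt\tau\,\xi$.
>
> **Step 2.** Evaluate $M=M_s(w)$ and $s^+$.
>
> *Move.* If $M<-\delta$, set $s\leftarrow s^+$.
>
> *Wait.* Otherwise let $t=(M+2\delta)^2/\Lambda^2$. If $t\ge\theta$, return $s$. If not, set
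> $$w\leftarrow w+\frac t\theta(u-w)+\sqrt{\frac{t(\theta-t)}\theta}\;\xi,\qquad\theta\leftarrow\theta-t. \tag{4.2}$$
>
> **Step 3.** Repeat Step 2. Return the current state instead of making an $(I+1)$st move or a $(J+1)$st consecutive wait.

**Remark 4.1.** The algorithm uses the observed vector $u$ and the bounds $r,R,\ell,\Delta$. It needs neither the density of $u$ nor the unperturbed instance. It makes at most $I$ moves and $(I+1)(J+1)$ margin evaluations.

### 4.1 Some preparations

By (4.1), $1\le m\le\kappa^2$. Moreover, $I^{3/2}\le10^8\kappa^3L^3\eta^{-3/2}$, and $L^3\le e^{L/2}$ because $L\ge44$. Therefore
$$4m+1+\sqrt I\le I^{3/2},\qquad I^{3/2}e^{-L}\le10^8e^{-22}\eta^{3/2}\le\frac\eta{32}. \tag{4.3}$$

We first study a process whose starting offset is fixed and whose final offset is free. Given $w_0\in\mathbb R^m$, put $w(t)=w_0+B_t$. The *forward process* starts from $s_0$ at time $t_0=0$. At step $j$ it computes
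$$z_j=M_{s_j}(w(t_j))+2\delta$$
and the corresponding neighbor $s_j^+$.

- If $z_j<\delta$, it moves: $s_{j+1}=s_j^+$ and $t_{j+1}=t_j$.
- If $z_j\ge\delta$, it waits: $s_{j+1}=s_j$ and $t_{j+1}=t_j+z_j^2/\Lambda^2$.

It stops after the first wait with $t_{j+1}\ge T$. There are finitely many steps, since consecutive moves strictly decrease the cost and each wait lasts at least $\delta^2/\Lambda^2$. Each $t_j$ is a stopping time, and $t_{j+1}$ is $\mathcal F_{t_j}$-measurable. We write $s(t)=s_j$ for $t\in(t_j,t_{j+1}]$.

**Lemma 4.2.** *If $\operatorname{gap}(w_0)\le2\Delta$, then the forward process makes at most $I$ moves with probability at least $1-(2m+1)e^{-L}$.*

*Proof.* Translating all the vectors $a(s)$ changes neither margins nor gaps. We may therefore assume $a(s_0)=0$, so that $\|a(s)\|\le R$. Define
$$Z_t=-\int_0^t\langle a(s(v)),dB_v\rangle .$$
By Lemma 2.3, outside an event of probability $(2m+1)e^{-L}$,
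$$Z_t\le R\ell\quad\text{and}\quad\|B_t\|\le\sqrt m\,\ell\qquad\text{for all }t\le T.$$

Let $G_j=F_{w(t_j)}(s_j)$. By (3.5), a move decreases $G_j$ by at least $\delta$. A wait changes it by exactly $Z_{t_{j+1}}-Z_{t_j}$. Let $j$ be the last step and $i$ the number of moves. Since $t_j<T$,
$$G_j\le F_{w_0}(s_0)-i\delta+R\ell .$$
On the other hand,
$$G_j=F_{w_0}(s_j)-\langle B_{t_j},a(s_j)\rangle\ge F_{w_0}(s_0)-2\Delta-R\sqrt m\,\ell .$$
Together with (4.1), these inequalities give $i\delta\le4\Delta=I\delta$. □

**Lemma 4.3.** *For each $i\ge0$, the probability that the $i$th move is followed by more than $J$ consecutive waits is at most $\sqrt I\,e^{-L}$. For $i=0$, the waits are counted from the start.*

*Proof.* Let $k$ be the index of the first step after the $i$th move, with $k=0$ if $i=0$. Let $A_n$ be the event that steps $k,\dots,k+n$ all take place and are waits, and that $z_k\le\Lambda\sqrt T$. The last condition holds automatically when $n\ge1$, because then $t_{k+1}<T$. So we must bound $\mathbb P(A_J)$.

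Put $j=k+n$ and condition on $\mathcal F_{t_j}$, on the event $A_n$. The neighbor $s_j^+$ remains a candidate in (3.4) at time $t_{j+1}$. Hence
$$M_{s_j}(w(t_{j+1}))+2\delta\le z_j-\langle B_{t_{j+1}}-B_{t_j},\,a(s_j^+)-a(s_j)\rangle=z_j(1+\vartheta\zeta),$$
where $\vartheta=\|a(s_j^+)-a(s_j)\|/\Lambda$ and $\zeta$ is conditionally standard normal. We have
$$\frac{r^2}{\Lambda^2}\le\vartheta^2\le\frac1{8mL}\le\frac1{12}.$$
On $A_{n+1}$ the left side of the previous inequality is $z_{j+1}\ge\delta$. Lemma 2.4 gives
$$\mathbb E\big[\sqrt{z_{k+n+1}}\,;A_{n+1}\big]\le\Big(1-\frac{r^2}{16\Lambda^2}\Big)\mathbb E\big[\sqrt{z_{k+n}}\,;A_n\big].$$
Iterating, we obtain
$$\sqrt\delta\;\mathbb P(A_J)\le(\Lambda\sqrt T)^{1/2}\exp\Big(-\frac{Jr^2}{16\Lambda^2}\Big)\le(\Lambda\sqrt T)^{1/2}e^{-L}.$$
Finally, $\Lambda\sqrt T=2R\sqrt m\,\ell\le2\Delta\le I\delta$. □

The number of neighbors does not enter this estimate. This is why $h$ may have exponentially many pieces.

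**Lemma 4.4.** *Let $\operatorname{gap}(w_0)\le2\Delta$, and let $\tau$ be uniform on $(0,T)$ and independent of $B$. With probability at least $1-\eta/4$, both of the following hold.*

(i) *The forward process makes at most $I$ moves and never more than $J$ consecutive waits.*

(ii) *$M_{s(\tau)}(w(\tau))\ge\delta$.*

*Proof.* By Lemmas 4.2 and 4.3, (i) fails with probability at most
$$\big(2m+1+(I+1)\sqrt I\big)e^{-L}.$$

Call a wait *short* if $z_j<6\delta$, and *long* otherwise. Suppose (i) holds. Since $J\le17\Lambda^2L/r^2$ and $I+1\le5I/4$, the short waits cover a fraction of $(0,T)$ that is at most
$$\frac{(I+1)J}T\cdot\frac{36\delta^2}{\Lambda^2}\le\frac{24480\,\kappa^2L^2}I\le\frac\eta8 .$$
As $\tau$ is independent of the process, the probability that (i) holds and $\tau$ falls in a short wait is at most $\eta/8$.

Next fix the value of $\tau$. The event that step $j$ is a long wait with $t_j<\tau\le t_{j+1}$ belongs to $\mathcal F_{t_j}$. On this event, $B_\tau-B_{t_j}$ is conditionally centered Gaussian, with variance at most $z_j^2/\Lambda^2$ in each coordinate. Except with conditional probability $2me^{-L}$, it follows that
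$$R\|B_\tau-B_{t_j}\|\le R\sqrt{2mL}\,\frac{z_j}\Lambda=\frac{z_j}2 .$$
In that case the Lipschitz property of the margin gives
$$M_{s_j}(w(\tau))\ge z_j-2\delta-\frac{z_j}2\ge\delta .$$
The events for different $j$ are disjoint. Thus the probability that $\tau$ falls in a long wait and (ii) fails is at most $2me^{-L}$.

By (4.3), the three bounds sum to at most $\eta/8+2I^{3/2}e^{-L}\le\eta/4$. □

### 4.2 Complexity analysis of RW-DCA

We now transfer Lemma 4.4 to a path that ends at the given offset.

**Theorem 4.5.** *Fix a descent structure, let $u$ be $\ell$-regular, and assume (4.1). With probability at least*
$$1-\eta-\mathbb P(\operatorname{gap}(u)>\Delta)$$
*over $u$ and the algorithm, RW-DCA returns a state $s$ with $M_s(u)\ge\delta$. It always makes $O(\kappa^2L^2/\eta)$ moves and $O(m(R/r)^2\kappa^2L^4/\eta)$ margin evaluations.*

*Proof.* The counts follow from Remark 4.1.

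Take $u$, $B$ and $\tau$ independent, and put
$$w(t)=u-B_\tau+B_t .$$
Given $u$ and $\tau$, the vector $w(0)$ has the law used in Step 1. Given also $w(0)$, the path on $[0,\tau]$ is a Brownian bridge from $w(0)$ to $u$. Formula (4.2) is the transition law of this bridge over a time $t$ when a time $\theta$ remains. Each sampling time is determined by the values already sampled. We may therefore realize RW-DCA as the forward process with $w_0=u-B_\tau$, stopped at the wait containing $\tau$ and subject to the cutoffs of Step 3.

Let $\chi(w_0,B,\tau)$ be the indicator that (i) or (ii) of Lemma 4.4 fails. If $\chi(u-B_\tau,B,\tau)=0$, no cutoff is reached. Since $w(\tau)=u$, the output then has margin at least $\delta$ at $u$.

The starting offset $u-B_\tau$ depends on $B$, so Lemma 4.4 cannot be applied directly. Let
$$E=\{\operatorname{gap}(u)\le\Delta,\ \|B_\tau\|_\infty\le\ell\}.$$
On $E$ we have $\operatorname{gap}(u-B_\tau)\le\Delta+R\sqrt m\,\ell\le2\Delta$. For fixed $(B,\tau)$, substitute $w_0=u-B_\tau$ in the integral over $u$. With $p$ and $q$ from Definition 2.1, we get
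$$\begin{aligned}\mathbb E\big[\chi(u-B_\tau,B,\tau)\,;E\big]&\le\mathbb E\int_{\operatorname{gap}(w_0)\le2\Delta}p(w_0+B_\tau)\,\mathbf 1_{\{\|B_\tau\|_\infty\le\ell\}}\,\chi(w_0,B,\tau)\,dw_0\\&\le\int_{\operatorname{gap}(w_0)\le2\Delta}q(w_0)\,\mathbb E\,\chi(w_0,B,\tau)\,dw_0\ \le\ \frac{3\eta}4 .\end{aligned}$$
In the last expectation $w_0$ is deterministic, so Lemma 4.4 applies there.

Finally, Lemma 2.3 and (4.3) give $\mathbb P(\|B_\tau\|_\infty>\ell)\le2me^{-L}\le\eta/32$. Adding the probabilities completes the proof. □

The cost in Theorem 4.5 is nearly linear in $1/\eta$. This allows a bound in expectation.

**Theorem 4.6.** *Under the assumptions of Theorem 4.5, let $n\ge\log_2|S|$ be an integer, and suppose that $\mathbb P(\operatorname{gap}(u)>\Delta)\le2^{-n}$. A restarted version of RW-DCA almost surely returns a state with $M_s(u)>0$. Its expected numbers of moves and of margin evaluations are, respectively,*
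$$O\big(\kappa^2n(n+\ln\kappa)^2\big)\quad\text{and}\quad O\big(m(R/r)^2\kappa^2n(n+\ln\kappa)^4\big).$$

*Proof.* For $k=1,\dots,n$, run RW-DCA with $\eta=2^{-k}$, and stop as soon as an output has positive margin at $u$. If all the runs fail, start from $s_0$ and replace $s$ by $s^+$, computed at $u$, for as long as $M_s(u)<0$. By (3.5) this takes at most $|S|$ evaluations. The final margin is almost surely nonzero, because the zeros of the margins lie in finitely many hyperplanes.

By Theorem 4.5, run $k$ fails with probability at most $2^{-k}+2^{-n}\le2^{1-k}$. Hence run $k$ is executed with probability at most $2^{2-k}$. It makes $O(2^k\kappa^2(k+\ln\kappa)^2)$ moves and $O(2^km(R/r)^2\kappa^2(k+\ln\kappa)^4)$ evaluations. The final descent adds at most $2^{1-n}|S|\le2$ to each expectation. Summing over $k$ gives the result. □

We can now state the main result for DC programming.

**Corollary 4.7.** *In (3.1), let $u$ have independent coordinates whose densities have total variation at most $\nu$. Let $\Delta\ge R/(2\nu\sqrt m)$, and put*
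$$\kappa=\frac{2\nu m\Delta}r,\qquad\pi=\mathbb P\big(D_u(y_0)-\min P_u>\Delta\big).$$

(i) *With probability at least $1-\eta-\pi$, RW-DCA finds an exact local minimizer of $P_u$ after solving $O(\kappa^2\eta^{-1}\ln^2(2\kappa/\eta))$ subproblems (3.2).*

(ii) *Let $n=\lceil\log_2|Y|\rceil$, and suppose $\pi\le2^{-n}$. The restarted version almost surely finds an exact local minimizer, and it solves $O(\kappa^2n(n+\ln\kappa)^2)$ subproblems in expectation.*

*Proof.* Combine Lemma 2.2, Remark 3.4, Theorems 4.5 and 4.6, and Proposition 3.2. □

Under strong convexity, exact subproblem solutions can be replaced by the primal step of DPGA,
$$x\leftarrow\operatorname{prox}_{\gamma g}\big(x+\gamma K^*y-\gamma\nabla\varphi(x)\big). \tag{4.4}$$
The target accuracy then enters only through an additive logarithm.

**Corollary 4.8.** *In Corollary 4.7(i), suppose also that $\varphi$ is $\lambda$-strongly convex with $L_1$-Lipschitz gradient. Let $x_0\in\mathbb H$ and $\rho\ge\max_y\|x(y)-x_0\|$. With the same probability, a point within distance $\varepsilon$ of a strict local minimizer can be found using*
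$$O\Big(\frac{L_1}\lambda\Big[I\ln\Big(2+\frac{R\|K\|\rho}\delta\Big)+\ln\Big(2+\frac\rho\varepsilon\Big)\Big]\Big)$$
*steps (4.4), together with the margin evaluations of Theorem 4.5.*

*Proof.* For $\gamma=1/L_1$, the map (4.4) is a $(1-\lambda/L_1)$-contraction with fixed point $x(y)$. Let $\tilde x(y)$ be the result of $\lceil(L_1/\lambda)\ln(2+3R\|K\|\rho/\delta)\rceil$ steps from $x_0$. Then $R\|K\|\,\|\tilde x(y)-x(y)\|\le\delta/3$.

In Remark 3.4, replace $c(y'|y)$ by
$$\tilde c(y'|y)=c(y)+b(y')-b(y)-\langle y'-y,K\tilde x(y)\rangle+\delta/3 .$$
Then $0\le\tilde c(y'|y)-c(y'|y)\le2\delta/3$. We obtain a descent structure with the same gap, whose margins are computed from $\tilde x(y)$ alone. By Theorem 4.5, with the stated probability its output $y$ has original margin at least $\delta/3$. By Proposition 3.2 and strong convexity, $x(y)$ is a strict local minimizer. Continue (4.4) with this $y$ until the accuracy $\varepsilon$ is reached. □

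### 4.3 Lower bounds

Randomness of the data alone does not make DCA efficient. In the following example, DCA first records the binary digits of the noise and then follows a long path adapted to them.

**Theorem 4.9.** *Let $k\ge1$ and $m=k^2+4k+2$. Let $\mathbb H=\mathbb R^m$, $K=\mathrm{Id}$, $\varphi=0$ and $h(z)=\sum_j(z_j)_+$, and let $u$ be uniform on $[0,1]^m$. There is a polyhedral convex function $g$ with bounded domain such that, for $y_0=0$, we have $\operatorname{gap}(u)=O(m^{5/2})$, while DCA almost surely takes at least $2^k\ge2^{\sqrt m-2}$ steps before it stops.*

*Proof.* We construct a set $\mathcal S\subseteq\{0,1\}^m$, vectors $\theta(s)\in\mathbb R^m$ and numbers $\beta(s)$ such that
$$\beta(s')-\beta(s)>\langle\theta(s),s-s'\rangle\qquad\text{for distinct }s,s'\in\mathcal S. \tag{4.5}$$
We then let $g$ be the conjugate of
$$f(y)=\max_{s\in\mathcal S}\{\beta(s)-\langle\theta(s),y-s\rangle\}.$$
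By (4.5), $\partial f(s)=\{-\theta(s)\}$ for $s\in\mathcal S$, so $x(s)=-\theta(s)$ is the unique solution of (3.2). Almost surely, DCA maps $s$ to the vector whose $j$th bit is $1$ exactly when $u_j>\theta_j(s)$.

Put
$$d=k+1,\qquad\epsilon=2^{-d},\qquad H=m+k+1,\qquad W=2dH+m+2 .$$
Divide the coordinates into a register of $k$ bits, $d$ memory blocks of $k$ bits each, and a clock of $2d$ bits. The clock *shows $i$* if exactly its first $i$ bits equal $1$.

A bit is *locked* at $s$ if $\theta_j(s)=-W$ when $s_j=1$, and $\theta_j(s)=W$ when $s_j=0$. DCA does not change a locked bit. A threshold $0$ sets a bit to $1$, and a threshold $1$ sets it to $0$. There are three types of states, and every bit whose threshold is not specified is locked.

- *Reading states* $(0\le i<d)$. The clock shows $2i$. Blocks $1,\dots,i$ are arbitrary, and later blocks are zero. The register equals block $i$, or zero if $i=0$. The threshold of register bit $j$ is the midpoint of the dyadic interval whose first $i$ binary digits are the $j$th bits of blocks $1,\dots,i$. The next clock bit has threshold $0$. We set $\beta=2iH$.

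- *Writing states* $(0\le i<d)$. The clock shows $2i+1$, the memory is as above, and the register is arbitrary. Block $i+1$ has thresholds in $\{0,1\}$ that copy the register into it. The next clock bit has threshold $0$. We set $\beta=(2i+1)H$.

- *Counting states.* The clock shows $2d$, and the memory and register are arbitrary. The memory encodes dyadic intervals $[\alpha_j,\alpha_j+\epsilon]$, $1\le j\le k$. For each content of the memory, fix a Hamiltonian path $\gamma_0,\dots,\gamma_{2^k-1}$ of the $k$-cube that starts at the content of block $d$. If the register is $\gamma_t$, set $\beta=2dH-\langle\alpha,\gamma_t\rangle+2\epsilon t$. For $t<2^k-1$, the bit $j$ in which $\gamma_t$ and $\gamma_{t+1}$ differ has threshold $\alpha_j$ if it is currently $0$, and $\alpha_j+\epsilon$ otherwise.

Starting from $0$, DCA alternates between reading and writing states, and records the first $d$ digits of the noise in each register coordinate. Almost surely that noise then lies in $(\alpha_j,\alpha_j+\epsilon)$. Hence DCA follows the whole Hamiltonian path, and it takes $2d+2^k-1\ge2^k$ steps in total.

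It remains to verify (4.5). All values of $\beta$ lie in $[0,2dH+1]$, and all unlocked thresholds lie in $[0,1]$. If $s'$ differs from $s$ in a bit locked at $s$, then
$$\langle\theta(s),s-s'\rangle\le m-W<-2dH-1,$$
and (4.5) holds. Otherwise the clock of $s'$ is equal to that of $s$ or is one ahead. If it is one ahead, then
$$\beta(s')-\beta(s)\ge H-k>m\ge\langle\theta(s),s-s'\rangle .$$
Suppose the clocks agree. A reading or writing state is determined by its clock and its locked bits. So $s$ must be a counting state, and $s'$ is its successor, differing from it in one bit $j$. Since $|\theta_j(s)-\alpha_j|\le\epsilon$,
$$\beta(s')-\beta(s)=\alpha_j(s_j-s_j')+2\epsilon>\theta_j(s)(s_j-s_j').$$
This proves (4.5).

Finally, $D_u(y)=-f(y)-\langle u,y\rangle$ and $f(0)=0$. Thus $\operatorname{gap}(u)\le2dH+1+mW+m=O(m^{5/2})$. □

On these instances $r=1$ and $\nu=2$, so Corollary 4.7 gives a bound polynomial in $m$. The next example shows that, for general descent structures, the exponent of $\kappa$ in Theorem 4.5 is optimal among methods that move from neighbor to neighbor.

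**Proposition 4.10.** *For each integer $n\ge1$ there is a descent structure with $m=1$, $u$ uniform on $[0,1]$, $\operatorname{gap}(u)\le\Delta$ and $\kappa=6n$, in which every state of nonnegative margin is at least $\kappa^2/36$ moves from $s_0$.*

*Proof.* Let $S=\{0,\dots,n\}\times\{0,\dots,n^2\}$ and $s_0=(0,0)$, with
$$a(j,i)=j,\qquad c(j,i)=\frac{j^2}{2n}-\frac in .$$
The neighbors of $(j,i)$ are the points $(j\pm1,i)$ and $(j\pm1,i+1)$ that lie in $S$, and $c(s'|s)=c(s')$. We may take $r=1$, $R=n$, $\ell=1/4$ and $\Delta=3n/2$.

For $i<n^2$, the move to $(j\pm1,i+1)$ changes the cost by $\pm(j/n-u)-1/(2n)$. For every $u\in[0,1]$, at least one such move is available and decreases the cost. A state of nonnegative margin therefore has $i=n^2$. □

## 5 Application to Image Processing and Local Search

### 5.1 Capped penalties

The image restoration model in [25] is
$$\min_x\ \frac\mu2\|Ax-b\|^2+\sum_{j=1}^m\min\Big\{\frac{|(\Gamma x)_j|}\alpha,\ u_j\Big\} \tag{5.1}$$
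with all caps $u_j$ equal to $1$. Here $A$ is the blurring operator, $b$ is the observed image and $\Gamma$ is the discrete gradient. We perturb the caps, and treat the more general problem
$$\min_x\ f_0(x)+\sum_{j=1}^m\min\{f_j(x),u_j\}. \tag{5.2}$$

**Corollary 5.1.** *Let $f_0$ be proper, convex and lower semicontinuous, and let $f_1,\dots,f_m$ be finite, convex and nonnegative. Suppose that for every $s\in\{0,1\}^m$ the function $f^s=f_0+\sum_j(1-s_j)f_j$ has a minimizer $x(s)$. Let the caps $u_j\in[0,2]$ be independent, with densities of total variation at most $\nu$. Then an exact local minimizer of (5.2) can be found with probability at least $1-\eta$ by minimizing*
$$O\big(\nu^2m^4\eta^{-1}\ln^2(2\nu m/\eta)\big)$$
*of the convex functions $f^s$. With restarts, it is found almost surely after an expected number of minimizations polynomial in $m$ and $\nu$.*

*Proof.* Take $S=\{0,1\}^m$, $a(s)=-s$, $N(s)=S\setminus\{s\}$, $c(s)=f^s(x(s))$ and $c(s'|s)=f^{s'}(x(s))$. Then
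$$M_s(u)=\min_{s'\ne s}\sum_j(s_j'-s_j)\big(u_j-f_j(x(s))\big).$$
If this is positive, then $f_j(x(s))<u_j$ when $s_j=0$, and $f_j(x(s))>u_j$ when $s_j=1$. By continuity, the objective (5.2) equals $f^s+\langle u,s\rangle$ near $x(s)$. So $x(s)$ is a local minimizer.

For $s_0=(1,\dots,1)$ we have $F_u(s_0)\le\min f_0+2m$, while $F_u\ge\min f_0$ on $S$. We may therefore take $\Delta=2m$, $r=1$ and $R=\sqrt m$. A density supported in an interval of length $2$ has variation at least $1$, so (4.1) holds with $\ell=1/(2\nu m)$. Apply Theorems 4.5 and 4.6 with $\kappa=4\nu m^2$. □

For (5.1), the subproblems are the weighted total variation problems of Zhang's multi-stage relaxation [26]. Their number is bounded independently of $A$, $b$, $\mu$ and $\alpha$.

### 5.2 Combinatorial local search

Running time here refers to the real-number model, with unit cost for arithmetic, elementary functions, and uniform and Gaussian samples.

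**Corollary 5.2.** *Consider the maximization of $\langle u,a(s)\rangle$ over $S\subseteq\{0,1\}^n$, where $a:S\to\{0,\dots,W\}^m$. Suppose that each neighborhood $N(s)$ is nonempty and that $a(s')\ne a(s)$ for $s'\in N(s)$. Suppose also that an initial solution, the map $a$, and a best neighbor for any real weights are computable in polynomial time. Let the weights $u_j\in[-1,1]$ be independent, with densities of total variation at most a given number $\nu$. Then an exact local maximum can be found in expected time polynomial in $n$, $m$, $W$, $\nu$ and the size of the instance.*

*Proof.* Take $c(s)=c(s'|s)=0$, $r=1$, $R=W\sqrt m$, $\ell=1/(2\nu m)$ and $\Delta=mW$. Then $\operatorname{gap}(u)\le\Delta$ always, and (4.1) holds since $\nu\ge1$. Apply Theorem 4.6. □

**Remark 5.3.** Corollary 5.2 covers the following problems, with the sign of $u$ reversed for minimization.

(i) *Local max-cut on any graph.* Here $a(s)$ is the incidence vector of the cut, and a neighbor is obtained by flipping a non-isolated vertex.

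(ii) *Pure Nash equilibria of congestion games with explicitly listed strategies.* The weights are the delays $d_e(i)$ of each resource $e$ at each load $i$. The coordinate $(e,i)$ of $a(s)$ indicates that the load on $e$ is at least $i$. Then $\langle u,a(s)\rangle$ is Rosenthal's potential [20], whose local minima under unilateral deviations are the equilibria.

(iii) *$k$-opt tours for the traveling salesman problem,* for every fixed $k\ge2$, with $a(s)$ the incidence vector of the tour.

Statement (i) concerns RW-DCA and densities of bounded variation. It does not bound the running time of the ordinary flip method, which is studied in [2, 7, 10] for arbitrary bounded densities.

## 6 Conclusions

For polyhedral DC programs with separated slopes and a regular random offset, RW-DCA finds an exact local minimizer using a number of convex subproblems that is polynomial in the normalized initial gap. DCA can be superpolynomial in the same model. The proof rests on the affine dependence of the primal-dual objective on the offset, and it applies equally to combinatorial local search.

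Our results do not cover a curved concave part, noise in the observed image alone, or bounded densities of unbounded variation. The constants have not been optimized, and we make no claim about numerical performance.
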